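# Optimal decay under monotone memoryless feedback for the mass balance equations of an extrusion process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the isothermal bi-zone extruder model can be stabilized by a monotone, time-invariant feedback of the current die pressure. Let $\tau$ be the transport delay and $\omega_0$ the open-loop decay rate. A memoryless law that is differentiable at the setpoint cannot exceed the rate $\omega_0+1/\tau$. We construct monotone Lipschitz laws, tuned to the exact parameters, that give any exponential rate in the uniform norm. Others give the Gaussian decay $e^{-ct^2}$, for any $c<\omega_0/(8\tau)$. These estimates are uniform over all compatible continuous data whose filling ratio is within the capacity of the die. No continuous monotone law achieves $c>\omega_0/(8\tau)$ uniformly, even for small data. In the same class, the least overshoot constant at rate $\omega$ is $\exp\big((\tau/\omega_0+o(1))\omega^2\big)$ as $\omega\to\infty$.

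## I. Introduction

Screw extruders carry food or polymer melt from a feeder to a die. The die pressure is easy to measure and governs the uniformity of the product, so it should return to its setpoint quickly after a perturbation. The obstacle is transport: a change of feed rate acts on the pressure only after a delay $\tau$.

Diagne, Shang and Wang [1] described the process by a transport equation coupled to a moving interface. They proved local exponential stability in $H^2$, with an unspecified rate, for suitable linear feedbacks of the current pressure. Global asymptotic stabilization by predictor feedback was then obtained in [2]. Models with heat transfer were treated in [3], [4]. Here we ask how much speed is available with the information used in [1], that is, the current pressure, with neither memory nor a clock.

For a scalar plant with input delay, the limit of proportional feedback is classical. By Hayes' theorem [5], the decay rate is at most $\omega_0+1/\tau$, where $\omega_0$ is the open-loop rate. Faster convergence has been obtained with additional delayed terms [6], with predictors [7] and with periodic gains [8]. The rapid stabilization by static feedback in [9] concerns delays in the state, not in the input. To our knowledge, it was not known that a time-invariant memoryless law can exceed the linear limit.

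Our methods draw on the theory of scalar delay equations. Walther [10] used nearly constant pieces of a feedback function to obtain contracting return maps. Vas [11] used infinitely many such pieces to produce infinitely many stable periodic orbits. The invariance of slow oscillation, and the projection of slowly oscillating solutions to a plane, are also standard tools [12], [13]. For smooth nondegenerate feedback, superexponentially decaying solutions must change sign infinitely often in every delay interval [14]. Our Lipschitz laws produce superexponentially decaying solutions that are monotone.

The main contribution is a pair of sharp results for continuous monotone memoryless laws, in the uniform norm. The critical constant for Gaussian decay is $\omega_0/(8\tau)$, and the cost of the rate $\omega$ is $\exp((\tau/\omega_0+o(1))\omega^2)$. There are three difficulties:

1. The delay depends on the state, and Gaussian decay requires a law that is exact for the nonlinear system.
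2. All solutions must be accelerated, including oscillating ones.
3. The sharp Gaussian constant is decided by solutions that first decay quickly and then stall. We find them, for an arbitrary monotone law, by a degree argument.

Section II recalls the model. Section III states and proves the main results, Theorems 1 and 2. Section IV concludes, and the Appendix treats laws that need not be monotone.

## II. Description of the model

The extruder has length $L$. An interface $l(t)$ separates the partially filled zone $[0,l(t)]$ from the fully filled zone $[l(t),L]$. The controls are the screw speed $N$ and the feed rate $F_{in}$. In the physical space variable, the model of [1] for the filling ratio $f$ and the interface is

$$
\partial_tf+\zeta N\,\partial_xf=0\quad(0<x<l(t)),\qquad f(t,0)=\frac{F_{in}}{\rho_oV_{eff}N},\tag{1}
$$

$$
\dot l=\zeta N\,\frac{g(l)-f(t,l)}{1-f(t,l)},\qquad g(l)=\frac{K_d(L-l)}{B\rho_o+K_d(L-l)}.\tag{2}
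$$

The measured pressure difference is

$$
\Delta P=\frac{\eta\rho_oV_{eff}}{K_d}\,N\,g(l).\tag{3}
$$

The pitch $\zeta$, density $\rho_o$, viscosity $\eta$, effective volume $V_{eff}$ and geometric parameters $B,K_d$ are positive constants. The function $g$ decreases from $g(0)<1$ to $0$. Thus $g(0)$ is the largest filling ratio that the die can evacuate steadily.

## III. Main results and their proofs

Fix an equilibrium $l_e\in(0,L)$, $N_e>0$, $f_e=g(l_e)$, and set

$$
\tau=\frac{l_e}{\zeta N_e},\qquad \omega_0=\frac{\zeta N_e|g'(l_e)|}{1-f_e},\qquad E(t)=\frac{|l(t)-l_e|}{l_e}+\max_{0\le x\le l(t)}|f(t,x)-f_e|.
$$

In the notation of [1], $\omega_0=-a_1$. A *memoryless law* is a feedback

$$
N=\mathcal N(l),\qquad F_{in}=\rho_oV_{eff}\,N\,U(l),\tag{4}
$$

where $\mathcal N:[0,L]\to(0,\infty)$ and $U:[0,L]\to[0,g(0)]$ are continuous, $\mathcal N(l_e)=N_e$ and $U(l_e)=f_e$. The law is called *monotone*, or *Lipschitz*, if $U$ is.

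We speak of a *feed law* if $\mathcal N\equiv N_e$. By (3), a monotone Lipschitz feed law makes $F_{in}$ a monotone Lipschitz function of $\Delta P$ alone. Conversely, a continuous static pressure feedback has the form (4) near the equilibrium whenever the algebraic loop (3) has a continuous solution there. For the linear feedbacks of [1], both $1/N$ and $U$ are affine in $g(l)$. They are therefore monotone laws, once extended by constants away from $l_e$.

Initial data are always taken with

$$
l^0\in(0,L),\qquad f^0\in C([0,l^0];[0,g(0)]),\qquad f^0(0)=U(l^0).
$$

Equation (1) is understood along characteristics.

**Proposition 1.** *For every memoryless law and all such data, the closed-loop system has a unique solution for $t\ge0$. It depends continuously on the data and satisfies $0<l<L$ and $0\le f\le g(0)$.*

**Theorem 1.** *Consider the estimate*

$$
E(t)\le Ce^{-ct^2},\qquad t\ge0.\tag{5}
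$$

*(i) If $0<c<\omega_0/(8\tau)$, there are a monotone Lipschitz feed law and a constant $C$ such that all solutions satisfy (5) and $E(t)\le CE(0)$.*

*(ii) If $c>\omega_0/(8\tau)$, there are no monotone law and constants $C,\varepsilon>0$ such that (5) holds whenever $E(0)\le\varepsilon$.*

**Theorem 2.** *Consider the estimate*

$$
E(t)\le Me^{-\omega t}E(0),\qquad t\ge0.\tag{6}
$$

*(i) If $\gamma>\tau/\omega_0$, there is a constant $C$ with the following property. For every $\omega>0$, some monotone feed law with Lipschitz constant at most $C$ gives (6) for all solutions, with $M=Ce^{\gamma\omega^2}$.*

*(ii) If $\gamma<\tau/\omega_0$, there is $\omega_1$ with the following property. If $\omega\ge\omega_1$ and a monotone law gives (6) for all sufficiently small data, then $M\ge e^{\gamma\omega^2}$.*

The next proposition does not assume monotonicity. It is proved in the Appendix. Part (a) is the classical linear limit, transferred to the extruder.

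**Proposition 2.** *Consider a memoryless law.*

*(a) If $U$ is differentiable at $l_e$ and (6) holds for all small data, then $\omega\le\omega_0+1/\tau$.*

*(b) If $U$ is Lipschitz and $E(t)\le Ce^{-ct^3}$ for all small data, then $c\le\omega_0/(3\tau^2)$.*

*(c) There are arbitrarily small data whose solutions never reach the equilibrium.*

**Remark 1.** Our laws are staircases whose steps accumulate at the setpoint. By Proposition 2(a), they cannot be differentiable there, so we use the uniform norm instead of the $H^2$ norm of [1]. The decay still passes to the first derivative. For a Lipschitz feed law and $t\ge t_1=L/(\zeta N_e)$, (1) and (2) give $\|\partial_xf(t,\cdot)\|_\infty\le C\max_{[t-t_1,t]}E$.

**Remark 2.** The constant $1/8$ comes from a trade-off. Suppose that the $n$-th step has size $e^{-\lambda n^2/2}$. A solution may descend one step per transit time until step $n$, and then drift across that step at the open-loop rate. This takes a total time of about $n(\tau+\lambda/\omega_0)$. The best choice is $\lambda=\omega_0\tau$.

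**Remark 3.** The proofs use only the structure (7)–(8) below. They apply unchanged to the scalar plant $\dot x=-\omega_0x+u(t-\tau)$ on $|x|\le R$, $|u|\le\omega_0R$, with $u(t)$ a function of $x(t)$.

**Proof of Theorems 1 and 2.** The proof is divided into five steps.

### Step 1. Reduction to a delay equation

Put

$$
s=\frac{\zeta}{l_e}\int_0^tN,\qquad \sigma=s+\frac{l^0-l}{l_e},\qquad y=\frac1{l_e}\int_{l_e}^{l}(1-g),\qquad \Lambda=\frac L{l_e}.
$$

By (1), $f(t,x)=f_e+w(s+(l^0-x)/l_e)$ for some function $w$ with values in $\mathcal W=[-f_e,g(0)-f_e]$. By (2), $d\sigma/ds=(1-g(l))/(1-f(t,l))>0$. We use $\sigma$ as the time variable, and note that $|\sigma-s|\le\Lambda$.

As $l$ ranges over $[0,L]$, $y$ ranges over a compact interval $J$. On $J$ define

$$
A(y)=f_e-g(l),\qquad \ell(y)=l/l_e,\qquad \phi(y)=U(l)-f_e.
$$

The closed-loop system becomes

$$
y'(\sigma)=-A(y(\sigma))-w(\sigma),\qquad w(D\sigma)=\phi(y(\sigma)),\qquad D\sigma:=\sigma+\ell(y(\sigma)).\tag{7}
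$$

The functions $A$ and $\ell$ are smooth, with $A(0)=0$, $A'(0)=a:=\omega_0\tau$ and $\ell(0)=1$. Let $d=1-g(0)$. There are constants $\alpha,\beta>0$ such that, on $J\times\mathcal W$,

$$
\alpha\le A'\le\beta,\qquad 0\le\ell\le\Lambda,\qquad d\le1-\ell'(y)(A(y)+w)\le1/d.\tag{8}
$$

Indeed, the last expression equals $(1-f_e-w)/(1-g(l))$. In particular $d\le D'\le1/d$.

We call $[\sigma,D\sigma]$ the *window* at $\sigma$. Up to constants depending only on the plant, $E$ is equivalent to

$$
\mathcal E(\sigma)=|y(\sigma)|+\max_{[\sigma,D\sigma]}|w|.
$$

**Proof of Proposition 1.** The data prescribe $y(0)$, and $w$ on the first window. The first equation in (7) determines $y$ on that window. The second then determines $w$ on the next window, and so on. Each step is continuous with respect to the data.

Since $w\in\mathcal W$, we have $-C\ell\le d\ell/d\sigma\le C(\Lambda-\ell)$. Hence $0<\ell<\Lambda$, and the windows do not accumulate in finite time. ∎

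The structure (7)–(8) is preserved by the *reflection* $(y,w)\mapsto(-y,-w)$. It replaces $A,\phi,\ell$ by $-A(-\cdot),-\phi(-\cdot),\ell(-\cdot)$. We also use three elementary facts.

- If $w>0$ inside an interval, then on that interval $y$ decreases while it is positive, and is negative after any zero.
- Where $w\le0\le y$, the function $e^{\beta\sigma}y$ is nondecreasing.
- Since $1/A(z)-1/(az)$ is bounded,

$$
\int_r^R\frac{dz}{A(z)}=\frac1a\log\frac Rr+O(1),\qquad 0<r\le R,\quad R\in J.\tag{9}
$$

Fix $\theta\in(0,1/4]$, which will finally tend to $0$. From now on, $C$ denotes constants depending only on the plant and on $\theta$. Constants $C'$ may also depend on the law and on the estimate assumed for it.

### Step 2. Construction of the staircase laws

Set

$$
\delta=\frac{d\theta}{2\beta+4},\qquad \chi(x)=\min\{1,x/\delta\},\qquad \kappa=\min\Big\{\frac{e^{-2\beta}}{12},\frac\alpha4\Big\},\qquad p=1+2\theta+\frac{2\theta}\alpha.
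$$

Choose $r_0>0$ so small that $[-4r_0,4r_0]\subset\mathcal W$, $[-2r_0,2r_0]\subset J$, and $|\ell-1|\le\theta$ on the latter interval. Let $(r_n)$ be any sequence with $0<r_{n+1}\le\kappa r_n$. Put $r_{-1}=\infty$ and $\ell_n=\ell(r_n)$.

We first choose the heights of the steps. Extend $A$ to $\mathbb R$ with $\alpha\le A'\le\beta$. For $v\ge0$, solve

$$
Z'(\xi)=-A(Z)-v\chi(\ell_n-\xi),\qquad Z(0)=r_n,\qquad 0\le\xi\le\ell_n.
$$

We have $A(Z)/Z\in[\alpha,\beta]$ and $\int_0^{\ell_n}\chi\ge1/2$. Variation of constants therefore gives $Z(\ell_n)\ge e^{-2\beta}r_n-2v$, and $Z(\ell_n)<0$ for $v=4r_n$. So there is a value $v=v_n$ for which $Z(\ell_n)=(1+2\theta)r_{n+1}$, and

$$
4r_{n+1}<v_n<4r_n.
$$

In particular, $(v_n)$ is decreasing. Now define

$$
W_n(\xi)=v_{n+1}+(v_n-v_{n+1})\chi(\ell_n-\xi),\qquad Z_n'=-A(Z_n)-W_n,\qquad Z_n(0)=r_n.
$$

The additional forcing $v_{n+1}(1-\chi)$ is nonnegative, and its integral is $v_{n+1}\delta/2\le\theta r_{n+1}$. Hence

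$$
(1+\theta)r_{n+1}\le Z_n(\ell_n)\le(1+2\theta)r_{n+1}.\tag{10}
$$

Since $W_n>0$, it follows that $Z_n$ is positive and decreasing.

For $y\in J$ with $y\ge r_n$, let

$$
T_n(y)=\int_{r_n}^y\Big(\frac1{A(z)+v_n}-\ell'(z)\Big)dz.
$$

For $y>0$, the feed law is

$$
\phi(y)=v_{n+1}+(v_n-v_{n+1})\,\chi(T_n(y)),\qquad r_n\le y\le r_{n-1},\quad n\ge0.\tag{11}
$$

For $y<0$, we apply the same construction to the reflected system, with the same $r_n$. We set $\phi(0)=0$.

By (8), $d/(A+v_n)\le T_n'\le1/(dv_n)$. Thus $T_n((1+\theta)r_n)\ge\delta$, and $\phi=v_n$ on $[(1+\theta)r_n,r_{n-1}]\cap J$. It follows that $\phi$ is continuous and nondecreasing, with $0<\phi(y)/y\le4$ for $y\ne0$. Its Lipschitz constant is at most $1/(d\delta)$, whatever the sequence $(r_n)$.

The function $T_n$ is chosen so that, along any solution and while $y\ge r_n$,

$$
\frac{d}{d\sigma}\big(T_n(y(\sigma))+D\sigma\big)=\frac{v_n-w}{A(y)+v_n}.\tag{12}
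$$

The first lemma shows that a solution cannot jump over a step unless its input is too large.

**Lemma 1.** *Suppose that $\sigma_1\ge\theta$, $y(\sigma_1)=r_n$, and $w\le v_n$ on $[\sigma_1-\theta,D\sigma_1]$. Then $y\ge(1+\theta)r_{n+1}$ on $[\sigma_1,D\sigma_1]$.*

**Proof.** By comparison with $Z_n$, it suffices to show that $w(\sigma_1+\xi)\le W_n(\xi)$ on $[0,\ell_n]$. For $\xi\le\ell_n-\delta$, this is the hypothesis.

For larger $\xi$, the bound $D'\ge d$ gives $\sigma_1+\xi=D\sigma$ for some $\sigma\in[\sigma_1-\theta,\sigma_1]$. If $y(\sigma)\le r_n$, then $w(D\sigma)\le v_{n+1}\le W_n(\xi)$. Otherwise, integrate (12) from $\sigma$ to the first later time at which $y=r_n$. This gives

$$
T_n(y(\sigma))\le D\sigma_1-D\sigma=\ell_n-\xi<\delta.
$$

Hence $y(\sigma)<(1+\theta)r_n$, and (11) yields $w(D\sigma)\le W_n(\xi)$. ∎

Let $G_n$ be the larger of the integrals of $1/|A|$ over $[r_n,r_{n-1}]\cap J$ and $[-r_{n-1},-r_n]\cap J$. The second lemma shows that a solution which spends a whole window on one step crosses every later step quickly.

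**Lemma 2.** *Suppose that $(1+\theta)r_n\le y\le r_{n-1}$ on $[\sigma_1,D\sigma_1]$. Then $y$ is positive and decreasing after $D\sigma_1$. For every $j\ge0$, it reaches $r_{n+j}$ no later than $D\sigma_1+G_n+pj$.*

**Proof.** After $D\sigma_1$, we have $w>0$ as long as $y$ stays positive. So $y$ decreases to $r_n$ at a time $\sigma_2$ satisfying

$$
\sigma_2-D\sigma_1\le\int_{r_n}^{y(D\sigma_1)}\frac{dz}{A(z)}\le G_n.\tag{13}
$$

Let $\sigma'\in[D\sigma_1,\sigma_2]$ be the time at which $T_n(y)=\delta$. Then $w=v_n$ on $[D\sigma_1,D\sigma']$. By (12), $T_n(y(\sigma))+D\sigma$ is constant on $[\sigma',\sigma'']$, where $\sigma''=\min\{\sigma_2,D\sigma'\}$. Thus $D\sigma''-D\sigma'\le\delta$, and so $\sigma''-\sigma'\le\theta<D\sigma'-\sigma'$. This forces $\sigma''=\sigma_2$. Consequently

$$
\chi(T_n(y(\sigma)))=\chi(D\sigma_2-D\sigma),\qquad \sigma_1\le\sigma\le\sigma_2,
$$

both sides being $1$ before $\sigma'$.

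It follows that $w(\sigma_2+\xi)=W_n(\xi)$ and $y(\sigma_2+\xi)=Z_n(\xi)$ on $[0,\ell_n]$. By (10), the hypothesis of the lemma holds with $(n+1,\sigma_2)$ in place of $(n,\sigma_1)$. This time the integral in (13) is at most $2\theta/\alpha$. So $y$ reaches $r_{n+1}$ by the time $\sigma_2+\ell_n+2\theta/\alpha\le\sigma_2+p$. Induction completes the proof. ∎

### Step 3. Decay of all solutions

We begin with an invariance property:

$$
4r_n/\alpha\le R\le r_{n-1}\ \text{ and }\ |y|\le R\text{ on a window}\quad\Longrightarrow\quad |y|\le R\text{ at all later times}.\tag{14}
$$

Indeed, $|w|\le4r_n\le\alpha R$ on the next window, so $|y|\le R$ there, and we iterate. In particular, (14) applies whenever $R$ is one of the numbers $r_m$.

On the first window, $|y|\le C\mathcal E(0)$. Any $R>0$ can be increased to a value allowed in (14), by a factor of at most $\max\{1,4/\alpha\}$. Together with $|\phi(y)|\le4|y|$, this gives

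$$
\mathcal E(\sigma)\le C\mathcal E(0)\quad(\sigma\ge0),\qquad \mathcal E(\sigma)\le5\sup_{[\sigma-\Lambda,\infty)}|y|\quad(\sigma\ge\Lambda).\tag{15}
$$

**Lemma 3.** *Let $m\ge k\ge0$, and suppose that $|y|\le r_{k-1}$ on $[0,\infty)$. Then*

$$
|y(\sigma)|\le r_m\qquad\text{for}\qquad \sigma\ge C+p(m-k)+\max_{k\le j\le m+1}G_j.
$$

The point is that only one of the long times $G_j$ is lost.

**Proof.** Put $\hat\sigma_{k-1}=0$ and $\hat\sigma_n=D\hat\sigma_{n-1}+\theta$. For $n=k,k+1,\dots$, test whether $|y|\le r_n$ on the window at $\hat\sigma_n$. If so, then $|y|\le r_n$ on $[\hat\sigma_n,\infty)$ by (14), and $\hat\sigma_{n+1}\le\hat\sigma_n+p$. If every test up to $n=m$ succeeds, we are done.

Otherwise, let $n\le m$ be the first index at which the test fails. Then $\hat\sigma_n\le C+p(n-k)$. After reflection, $y(\sigma_1)>r_n$ for some $\sigma_1\in[\hat\sigma_n,D\hat\sigma_n]$. Since $|y|\le r_{n-1}$ after $\hat\sigma_{n-1}$, we have $w\le v_n$ after $\hat\sigma_n-\theta$. So Lemma 1 applies at every time after $\sigma_1$ at which $y=r_n$. In particular, $y>0$ on $[\sigma_1,\sigma_2]$, where $\sigma_2=D\sigma_1$.

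We now select a time $\sigma_3$ with $y(\sigma_3)=r_n$. If $y(\sigma_2)\le r_n$, take the last such time in $[\sigma_1,\sigma_2]$. If $y(\sigma_2)>r_n$, take the first such time after $\sigma_2$. It exists because $w>0$ from $\sigma_2$ on, as long as $y$ stays positive.

In both cases, Lemma 1 shows that $y>0$ on $[\sigma_1,D\sigma_3]$. Hence $y'\le-\alpha y$ on $[\sigma_2,D\sigma_3]$, and

$$
(1+\theta)r_{n+1}\le y\le r_n\qquad\text{on }[\sigma_3,D\sigma_3].
$$

If $\sigma_3\le D\sigma_2+\theta/\alpha$, apply Lemma 2 with index $n+1$ to the window at $\sigma_3$. If not, then $y\ge e^\theta r_n\ge(1+\theta)r_n$ on the window at $\sigma_2$, and we apply Lemma 2 there with index $n$. In either case the window used ends before $\hat\sigma_n+C$, which proves the lemma. ∎

**Proof of Theorem 1(i).** Take $r_n=r_0\kappa^ne^{-an^2/2}$. By (9), $G_j\le j+C$. Lemma 3 with $k=0$ gives, for every solution,

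$$
|y(\sigma)|\le r_0e^{-am^2/2}\qquad\text{for }\sigma\ge C+(1+p)m.
$$

For a feed law, $|\sigma-t/\tau|\le\Lambda$. So (15) gives the stability estimate, and gives (5) for every $c<a/(2(1+p)^2\tau^2)$. As $\theta\to0$, this bound tends to $a/(8\tau^2)=\omega_0/(8\tau)$. ∎

**Proof of Theorem 2(i).** Let $\lambda=\omega\tau$. It suffices to treat $\omega$ so large that $e^{-p\lambda}\le\kappa$. Take $r_n=r_0e^{-p\lambda n}$, so that $G_j\le p\lambda/a+C$.

For a nonzero solution, let $R=\sup|y|\le C\mathcal E(0)$, and choose $k\ge0$ with $r_k<R\le r_{k-1}$. By Lemma 3, $|y(\sigma)|\le Re^{-p\lambda j}$ for $\sigma\ge C+p\lambda/a+pj$. Hence

$$
|y(\sigma)|\le R\exp\big(p\lambda^2/a+C\lambda-\lambda\sigma\big),\qquad\sigma\ge0.
$$

By (15), estimate (6) holds with $\log M\le p\lambda^2/a+C\lambda+C$. Since $\lambda^2/a=\tau\omega^2/\omega_0$, it remains to choose $\theta$ with $p\tau/\omega_0<\gamma$. ∎

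### Step 4. Two obstructions for arbitrary monotone laws

We first restate the assumed estimates in the time $\sigma$. Suppose that (6) holds for small data. For smaller data we have $N\le(1+\theta)N_e$ at all times, and hence

$$
|y(\sigma)|\le CM\,\mathcal E(0)\,e^{-\lambda(\sigma-\Lambda)},\qquad\lambda=\frac{\omega\tau}{1+\theta}.\tag{16}
$$

Suppose instead that (5) holds for small data. Then $N\to N_e$ and $\sigma/t\to1/\tau$, uniformly in the data. So for each $0<\tilde c<c\tau^2$,

$$
|y(\sigma)|\le C'e^{-\tilde c\sigma^2}.\tag{17}
$$

By the *constant datum* $r$ we mean $y(0)=r$, with $w\equiv\phi(r)$ on the first window. If $\phi$ is nonincreasing, or if it vanishes on $[0,r]$, the constant datum $r>0$ gives $y\ge re^{-\beta\sigma}$. This contradicts (17), and it contradicts (16) when $\lambda>\beta$. The same holds after reflection. For monotone laws, we may therefore assume that

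$$
\phi\text{ is nondecreasing},\qquad y\phi(y)>0\quad(y\ne0).\tag{18}
$$

The first obstruction is that a solution moves slowly where the feedback is weak. It holds for every memoryless law.

**Lemma 4.** *Let $0<2\nu/\alpha\le\rho\le r$, and let $|\phi|\le\nu$ on $[0,r]$. Suppose that $y(\sigma_1)=\rho$ and that $|w|\le\nu$ on the window at $\sigma_1$. Then $y$ takes the value $2\nu/\alpha$ at a time not less than*

$$
\sigma_1+\frac1a\log\frac\rho\nu-C.
$$

**Proof.** Argue window by window. Until $y$ reaches $2\nu/\alpha$, we have $|w|\le\nu$ and $-A(y)-\nu\le y'\le-\nu$. The time needed is thus finite and at least $\int_{2\nu/\alpha}^\rho dz/(A(z)+\nu)$. Now use (9) and the bound $1/A-1/(A+\nu)\le\nu/(\alpha z)^2$. ∎

The second obstruction is that strong feedback keeps a solution moving. To state it, we introduce a two-parameter family of data. For $(y_0,w_0)$ in a small closed disc $\mathbb D$ centered at the origin, let $y(0)=y_0$. On the first window, let $w$ be affine, going from $w_0$ to $\phi(y_0)$. We take $\mathbb D$ so small that the assumed estimate applies to these data. Define

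$$
\pi_\sigma:\mathbb D\to\mathbb R^2,\qquad\pi_\sigma(y_0,w_0)=(y(\sigma),y(D\sigma)),\qquad b_0=e^{-\beta\Lambda}.
$$

**Lemma 5.** *Assume (18). The solutions with data in $\mathbb D\setminus\{0\}$ have the following properties.*

*(a) If $y(z)=0$, then $w$ has a strict constant sign on $[z,Dz)$, and $y$ has the opposite sign on $(z,Dz]$.*

*(b) For every $\sigma\ge0$, $\pi_\sigma\ne0$ on $\partial\mathbb D$, and $\deg(\pi_\sigma,\mathbb D,0)=-1$.*

*(c) If $\sigma\ge\Lambda$ and $y(\sigma),y(D\sigma)\ge\mu>0$, then $y\ge b_0\mu$ on $[\sigma,D\sigma]$.*

**Proof.** (a) The assertion on $y$ follows from the one on $w$. If both hold at a zero $z$, the next zero $z'$ exceeds $Dz$. By (18), $w\ne0$ on $(Dz,Dz')$, which contains $[z',Dz')$. So only the first zero $z$ needs to be checked.

The case $y_0=0$ is clear. If $y_0>0$, then $w>0$ on $[D0,Dz)$. If moreover $z<D0$, then $w$ must be positive somewhere in $[0,z)$. Being affine, it is then positive on $[z,D0]$. The case $y_0<0$ is symmetric.

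(b) By (a), $\pi_\sigma$ does not vanish on $\partial\mathbb D$, so the degree does not depend on $\sigma$. When $y_0=0$, $y(D0)$ has the sign of $-w_0$. Hence the linear homotopy from $\pi_0$ to $(y_0,w_0)\mapsto(y_0,-w_0)$ does not vanish on $\partial\mathbb D$.

(c) By (a), $y$ has no zero in $[\sigma,D\sigma]$, and at most one in $[D^{-1}\sigma,\sigma]$. So $w\le0$ on a possibly empty initial part of $[\sigma,D\sigma]$, and $w>0$ on the rest. On the first part, $y\ge b_0y(\sigma)$. On the second, $y\ge y(D\sigma)$. ∎

For small $r>0$, put $\psi(r)=\min\{r,\phi(r),-\phi(-r)\}$. This function is positive and nondecreasing.

**Lemma 6.** *There is $b\in(0,1/(1+\Lambda))$, depending only on the plant and $\theta$, with the following property. Assume (18). Consider a solution with data in $\mathbb D$, a time $\sigma_0\ge2\Lambda$ and a small $\mu_0>0$ such that*

$$
|\ell(y)-1|\le\theta\ \text{ on }[\sigma_0-\Lambda,\infty),\qquad|y(\sigma_0)|\ge\mu_0.
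$$

*Define $\mu_{j+1}=b\,\psi(b\mu_j)$. Then there are times $\sigma_j$ with*

$$
|\sigma_{j+1}-\sigma_j-1|\le2\theta,\qquad|y(\sigma_j)|\ge\mu_j.
$$

**Proof.** Suppose that $\sigma_j$ has been found. After reflection, $y(\sigma_j)\ge\mu:=\mu_j$. If $y\ge\mu'>0$ on a closed interval $I\subset[\sigma_j-\theta,\sigma_j+\theta]$, then $DI\subset[\sigma_j+1-2\theta,\sigma_j+1+2\theta]$. Integrating (7) over $DI$ gives

$$
d\,|I|\,\phi(\mu')\le\int_{DI}w\le(2+\beta)\max_{DI}|y|.\tag{19}
$$

Let

$$
h=\min\Big\{\theta,\ \frac{\mu}{2\beta\mu+2\phi(\mu/2)}\Big\}.
$$

If $y\ge\mu/2$ on $[\sigma_j,\sigma_j+h]$, we use this interval in (19), noting that $h\phi(\mu/2)\ge\psi(\mu/2)/C$.

Otherwise $y$ falls from $\mu$ to $\mu/2$ in a time less than $h$. At some $\sigma\in[\sigma_j,\sigma_j+h]$, we then have $\mu/2\le y(\sigma)\le\mu$ and $-y'(\sigma)>\beta\mu+\phi(\mu/2)$. Hence $w(\sigma)>\phi(\mu/2)$. By monotonicity, $y(D^{-1}\sigma)>\mu/2$. Lemma 5(c) now gives $y\ge b_0\mu/2$ on $[D^{-1}\sigma,\sigma]$, and we use $I=[\sigma-\theta,\sigma]$ in (19).

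In both cases $\max_{DI}|y|\ge\psi(b_0\mu/2)/C$. This provides $\sigma_{j+1}$ if $b$ is small enough. ∎

### Step 5. The lower bounds

Put $q=1-2\theta$. The times in Lemma 6 satisfy $\sigma_j\ge qj$.

**Proof of Theorem 2(ii).** Apply Lemma 6 to one nonzero solution of the family. By (16), $\mu_j=O(e^{-\lambda qj})$. Hence $\mu_{j+1}\le e^{1-\lambda q}\mu_j$ for infinitely many $j$. Taking $r=b\mu_j$, we obtain arbitrarily small $r$ such that

$$
\psi(r)\le\nu:=b^{-2}e^{1-\lambda q}\,r.
$$

If $\lambda\ge C$, then $\nu<r\min\{1,\alpha/2\}$. After reflection, we therefore have $\phi(r)\le\nu$.

The constant datum $r$ has $\mathcal E(0)\le2r$. By Lemma 4, its solution equals $2\nu/\alpha$ at a time not less than $\lambda q/a-C$. Inserting this in (16) gives

$$
\log M\ge q\lambda^2/a-C\lambda-C.
$$

The constants do not depend on the law. The leading term is $q(1+\theta)^{-2}\tau\omega^2/\omega_0$, so the result follows by taking $\theta$ small. ∎

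**Proof of Theorem 1(ii).** We show that (17) implies $\tilde c\le a/8$.

Choose $\sigma_*\ge2\Lambda$ so that $|\ell(y)-1|\le\theta$ after $\sigma_*-\Lambda$, for all data in $\mathbb D$. By Lemma 5(b) and compactness, Lemma 6 applies to all data in $\partial\mathbb D$ with a common $\mu_0>0$ and with $\sigma_0\in\{\sigma_*,D\sigma_*\}$. The decreasing sequence $(\mu_j)$ is then the same for all these data. Put $x_j=\log(1/\mu_j)$. By (17),

$$
x_j\ge\tilde c\,q^2j^2-C'.\tag{20}
$$

We claim that, for all large $j$,

$$
qj+\frac{x_{j+1}-x_j}{a}\le\sqrt{\frac{x_{j+1}}{\tilde c}}+C'.\tag{21}
$$

Set

$$
\sigma=qj,\qquad r=b\mu_j,\qquad\rho=b_0r,\qquad\nu=\psi(r)=\mu_{j+1}/b.
$$

If $\nu\ge\rho\min\{1,\alpha/2\}$, then $x_{j+1}-x_j\le C$, and (21) follows from (20). Otherwise $\nu<r$, and after reflection $\nu=\phi(r)$.

Consider a solution of the family with $\pi_\sigma\in\{0\}\times(0,\rho]$. By Lemma 5(a), $w\le0\le y$ on $[\sigma,D\sigma]$. So $y\le\rho/b_0=r$ there. Consequently

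$$
0\le w\le\nu\ \text{ on }[D\sigma,D^2\sigma],\qquad|y|\le(1+\Lambda)r<\mu_j\ \text{ on }[\sigma,D^2\sigma].\tag{22}
$$

The data of such a solution cannot lie on $\partial\mathbb D$. Indeed, for boundary data and large $j$ we have $\sigma_0\le\sigma\le\sigma_j$. So some $\sigma_i$ with $i\le j$ lies in $[\sigma,\sigma+1+2\theta]\subset[\sigma,D^2\sigma]$. There $|y|\ge\mu_i\ge\mu_j$, contrary to (22).

Thus $\pi_\sigma(\partial\mathbb D)$ misses the segment $\{0\}\times[0,\rho]$. By Lemma 5(b), the degree of $\pi_\sigma$ at $(0,\rho)$ is $-1$. Hence some solution of the family has $y(\sigma)=0$ and $y(D\sigma)=\rho$.

By (22), Lemma 4 applies to this solution at time $D\sigma$. It therefore takes the value $2\mu_{j+1}/(\alpha b)$ at a time not less than $qj+(x_{j+1}-x_j)/a-C$. Comparison with (17) proves (21).

By (21), $\sqrt{x_{j+1}}-\sqrt{x_j}$ is bounded. Together with (20), this shows that $X=\limsup x_j/j^2$ is positive and finite. Using (21) again,

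$$
x_{j+1}-x_j\le a\big(\sqrt{X/\tilde c}-q+o(1)\big)j.
$$

Summing over $j$, we obtain

$$
\sqrt{X/\tilde c}\ \ge\ q+\frac{2X}a\ \ge\ \sqrt{\frac{8qX}{a}}.
$$

Hence $\tilde c\le a/(8q)$. Letting $\theta\to0$ and $\tilde c\to c\tau^2$ gives $c\le\omega_0/(8\tau)$. This completes the proof of Theorems 1 and 2. ∎

## IV. Conclusion

The rate limit $\omega_0+1/\tau$ of linear pressure feedback can be exceeded without memory, by giving up differentiability at the setpoint. Among continuous monotone memoryless laws, the critical Gaussian constant is $\omega_0/(8\tau)$, and the cost of the rate $\omega$ is $\exp((\tau/\omega_0+o(1))\omega^2)$. Both are approached at constant screw speed.

Several questions remain open. We have not decided the endpoint $c=\omega_0/(8\tau)$. For Lipschitz laws that are not monotone, our results only place the optimal decay exponent between the orders $t^2$ and $t^3$. Finally, the steps are computed from the exact parameters, and we prove nothing about parameter errors or measurement noise.

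## Appendix

**Proof of Proposition 2.**

(a) We use the following part of Hayes' theorem [5]. If $p_1,p_2$ are real and all roots of $z+p_1+p_2e^{-z}$ have negative real part, then $p_1>-1$. After a shift by $a+1$, this shows that $z+a+\phi'(0)e^{-z}$ has a root with $\operatorname{Re}z\ge-a-1$. Let $Y(\sigma)=\operatorname{Re}e^{z\sigma}$.

Take $y(0)=\epsilon$, and $w(\sigma)=\epsilon\phi'(0)Y(\sigma-1)+c_\epsilon$ on the first window. The constant $c_\epsilon=o(\epsilon)$ is fixed by compatibility. By (6), the functions $y/\epsilon$, $w/\epsilon$ and $y'/\epsilon$ are uniformly bounded. As $\epsilon\to0$, every locally uniform limit of $y/\epsilon$ solves

$$
u'(\sigma)=-au(\sigma)-\phi'(0)u(\sigma-1)
$$

with history $Y$. It therefore equals $Y$. Now (16) gives $\omega\tau/(1+\theta)\le-\operatorname{Re}z\le a+1$, and we let $\theta\to0$.

(b) As in (17), small data satisfy $|y|\le C'e^{-\tilde c\sigma^3}$ for each $0<\tilde c<c\tau^3$. Put

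$$
\Phi(r)=\min\Big\{r,\ \max_{[0,r]\cap J}|\phi|,\ \max_{[-r,0]\cap J}|\phi|\Big\}.
$$

Then $\Phi(r)>0$ for $r>0$, since otherwise some small constant datum would decay only exponentially. Write $r=e^{-x}$ and $\Phi(r)=e^{-x-\Gamma}$. Unless $\Gamma\le C$, Lemma 4 applies to one of the constant data $\pm r$. In either case $\Gamma/a\le((x+\Gamma)/\tilde c)^{1/3}+C'$. Hence

$$
\Gamma\le(a+o(1))(x/\tilde c)^{1/3}\qquad(x\to\infty).\tag{23}
$$

Take the solution with the affine datum $y_0=0$ and small $w_0\ne0$, so that $y(D0)\ne0$. Let $m_n=\max_{[D^n0,\infty)}|y|$. Suppose that $n\ge1$ and $m_n>0$. Since $y\to0$, there is a time after $D^n0$ at which $|\phi(y)|\ge\Phi(m_n)$.

After $D^n0$, we also have $|y'|\le C'm_{n-1}$. As $\phi$ is Lipschitz, $|\phi(y)|\ge\Phi(m_n)/2$ on some interval $I\subset[D^n0,\infty)$ of length $\Phi(m_n)/(C'm_{n-1})\le1$. Integrating (7) over $DI$, as in (19), gives

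$$
m_{n+1}\ge\frac{\Phi(m_n)^2}{C'm_{n-1}}>0.
$$

With $x_n=\log(1/m_n)$, (23) yields

$$
x_{n+1}-2x_n+x_{n-1}\le(2a+o(1))(x_n/\tilde c)^{1/3}.\tag{24}
$$

Summing (24) twice shows that $X_n=\max_{1\le k\le n}|x_k|/k^3$ satisfies $X_n\le C'(1+X_n^{1/3})$. So $X=\limsup x_n/n^3$ is finite. The same summation then gives $6X\le2a(X/\tilde c)^{1/3}$. Since $D^n0/n\to1$, we also have $X\ge\tilde c$. Therefore $\tilde c\le a/3$, that is, $c\le\omega_0/(3\tau^2)$.

(c) Take the same solution as in (b), with $w_0$ arbitrarily small. If it never reaches the equilibrium, we are done. Otherwise, let $T>D0$ be the right endpoint of the support of $y$. Then $w=0$ after $T$, so $\phi(y)=0$ on $[D^{-1}T,T]$. On this interval $y$ is not identically zero, and $y(T)=0$. Hence $\phi$ vanishes on a one-sided neighborhood of $0$. Every nonzero constant datum $r$ in that neighborhood gives $|y|\ge|r|e^{-\beta\sigma}>0$. ∎
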